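\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bbeta}{\boldsymbol{\beta}}

\begin{document}

\title{\bf Nearly Sufficient One-Sided Dynamic Components for Stationary Multiple Time Series}
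\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many one-sided linear components of a panel of time series are needed to retain almost all that the panel reveals, in real time, about a signal. Suppose that panel and signal are jointly stationary with a spectral density, and that the panel is purely nondeterministic. Let $D$ be the supremum over frequencies of $-\sum_j\log(1-\rho_j^2)$, where the $\rho_j$ are the canonical coherences. We prove that, for $r\geq CD$, a single set of $r$ components estimates every linear functional of the past, present and future of the signal with at most $1+CD/r$ times the mean squared error of the best linear estimate from the whole panel. The constant $C$ is absolute, and the order $D/r$ is optimal in the worst case. Consider next a dynamic factor model with $q$ factors, mutually uncorrelated idiosyncratic series and spectral signal-to-noise ratios at most $K$. There, $O(q\log(1+K)/\varepsilon)$ components and the own lags of each series forecast every series at every horizon within a factor $1+\varepsilon$ of the linear optimum, for $0<\varepsilon\leq1$ and any number of series. This order is necessary in the worst case for $K\geq1$ and small $\varepsilon$. These are population results, and the components may use the infinite past. For ergodic data, a fixed panel and finitely many horizons, the forecasting bound is also met asymptotically by estimated components with finitely many lags.
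\end{abstract}

\section{Introduction}
\label{sec:intro}

Most methods for forecasting a large panel of time series begin by replacing it with a few indices. Stock and Watson (2002) use ordinary principal components, together with the own lags of the series to be forecast. Forni et al.\ (2000) let the factors enter with arbitrary lags and rely on the dynamic principal components of Brillinger (1981), which involve future observations. Forni et al.\ (2005, 2015) obtain one-sided procedures by assuming a finite dimensional factor space or rational spectra. Fan, Xue and Yao (2017) seek sufficient predictive indices among the static factors. In all these methods one would like to know how many indices are needed for the forecasts to be almost as good as those based on the entire panel.

Pe\~na, Smucler and Yohai (2017) introduced a class of indices for which this question can be posed without a model. Their one-sided dynamic principal components (ODPC) are filters of present and past data. They are chosen to reconstruct the panel and are then forecast one at a time. These authors prove that the reconstruction recovers the common part of a model with one factor and finitely many lags; see Smucler (2017) for related two-sided components. They assess the forecasts numerically, and leave the choice of the number of components for further research.

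Two kinds of answers are available. In a state space model the observations can be collapsed without loss to a vector no larger than the state (Jungbacker and Koopman, 2015). The size of this vector grows with the number of lags. In an infinite panel, Gersing (2024) recovers the $q$ common shocks from present and past data under a minimum phase condition. This is a limit statement, which does not compare forecast errors in a given panel. Moreover, Gersing et al.\ (2023) show that a factor loaded with different strengths at different lags produces weak factors, which principal components miss. We know of no earlier bound on the number of one-sided indices that is free of the lag structure and guarantees nearly optimal errors for all targets at once.

In this paper we give such a bound and show that its order is optimal. In Section \ref{sec:def} we define the components and a measure $D$ of the dependence between the panel and a signal. In Section \ref{sec:stat} we show, for purely nondeterministic stationary panels, that order $D/\varepsilon$ components estimate every linear functional of the signal within a factor $1+\varepsilon$ of the smallest linear mean squared error. The guarantee is relative and holds target by target, so it also covers targets that the panel determines very accurately. In Section \ref{sec:dfm} we turn to models with $q$ dynamic factors, $m$ series and bounded signal-to-noise ratios. The worst-case number of components is of order $q\log(1+m/q)/\varepsilon$ for estimating the factors, as long as this number is small compared with $m$. If the idiosyncratic series are mutually uncorrelated and own lags are used, it is of order $q/\varepsilon$ for forecasting the series. Section \ref{sec:lags} treats finitely many lags and estimated weights, Section \ref{sec:conclu} concludes, and Section \ref{sec:appen} is an appendix with the proofs.

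\section{One-sided components and the dependence measure}
\label{sec:def}

Let $\bb z_t=(z_{t,1},\dots,z_{t,m})'$ be the panel and let $\bb u_t=(u_{t,1},\dots,u_{t,q})'$ be a second process, which we call the signal. It may consist of latent factors, of some of the observed series, or of variables outside the panel. For a process $\bb x_t$, let $\cH_t(\bb x)$ be the closed linear span of the coordinates of $\bb x_s$, $s\leq t$, and let $\cH(\bb x)$ be the closed span over all periods. For a random variable $\xi$ and a closed subspace $\cH$, write
\[
\MSE(\xi\mid\cH)=\min_{y\in\cH}\E(\xi-y)^2 .
\]

\begin{condition}
\label{cond:stat}
The process $(\bb z_t,\bb u_t)$ is real and second order stationary, with zero mean and a spectral density. The panel is purely nondeterministic, that is, $\bigcap_t\cH_t(\bb z)=\{0\}$.
\end{condition}

A \emph{one-sided component} is a process $f_t$ that is a mean square limit of combinations $\sum_{l=0}^k\bb a_l'\bb z_{t-l}$, with real weights that do not depend on $t$. These are the components of Pe\~na, Smucler and Yohai (2017), with no bound on the number of lags and no prescribed criterion for choosing the weights. If $\bb f_t$ is a vector of such components, then $\cH_t(\bb f)\subset\cH_t(\bb z)$. We want to compare $\MSE(\xi\mid\cH_t(\bb f))$ with $\MSE(\xi\mid\cH_t(\bb z))$ for all $\xi\in\cH(\bb u)$. These targets include future values of the signal at any horizon, its current and past values, cumulated sums and band-pass filtered values.

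Let $\bSig_{zz},\bSig_{zu},\bSig_{uz},\bSig_{uu}$ be the blocks of the spectral density. The squared canonical coherences $\rho_1^2(\theta),\dots,\rho_q^2(\theta)\in[0,1]$ are the eigenvalues of $\bSig_{uu}^\dagger\bSig_{uz}\bSig_{zz}^\dagger\bSig_{zu}$ at frequency $\theta$, where $\dagger$ denotes the Moore--Penrose inverse. For $\delta\geq0$ define
\[
D_\delta=\esssup_\theta\ \sum_{j=1}^q-\log\left(1-\frac{\rho_j^2(\theta)}{1+\delta}\right).
\]
For $\delta=0$ the sum is the integrand in the formula of Gel'fand and Yaglom (1959) for the information rate between Gaussian processes; see also Geweke (1982). Thus $D=D_0$ measures the information at the most informative frequency. It is infinite if, for instance, the signal is observed without noise. For $\delta>0$ we always have
\begin{equation}
D_\delta\leq q\log(1+1/\delta).
\label{eq:Ddelta}
\end{equation}

\section{Near sufficiency for stationary data}
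\label{sec:stat}

The following theorem is our main result.

\begin{theorem}
\label{theo:main}
There is an absolute constant $C_0$ with the following property. Assume Condition \ref{cond:stat} holds, let $\delta\geq0$, and let $r$ be a positive integer with $r\geq C_0D_\delta$. Then there is a vector $\bb f_t$ of at most $r$ one-sided components such that, for all $t$ and all $\xi\in\cH(\bb u)$,
\begin{equation}
\MSE(\xi\mid\cH_t(\bb f))-\MSE(\xi\mid\cH_t(\bb z))
\leq\frac{C_0D_\delta}{r}\left\{\MSE(\xi\mid\cH_t(\bb z))+\delta\,\E\xi^2\right\}.
\label{eq:main}
\end{equation}
The components can be taken to form an orthonormal white noise.
\end{theorem}

With $\delta=0$, the ratio of the two mean squared errors is at most $1+C_0D/r$ for every target. Neither $m$, nor $q$, nor the memory of the process enters, except through $D$. With $\delta=1$, \eqref{eq:Ddelta} shows that the excess error is at most an absolute constant times $(q/r)\,\E\xi^2$, for any panel and signal satisfying Condition \ref{cond:stat}. Since the components are white noise and mutually uncorrelated, nothing is lost by forecasting them separately, as is done with ODPC.

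If future data could be used, the $q$ series obtained by projecting $\bb u_t$ on $\cH(\bb z)$ would retain everything. The next theorem shows that this fails in real time, even for $q=1$, and that the order $D/r$ cannot be improved.

\begin{theorem}
\label{theo:lower}
Let $q\geq1$, $d>0$ and $r\geq\max(q,d)$. There are a panel and a $q$-dimensional signal that satisfy Condition \ref{cond:stat} with $D_0=d$ and have the following property. For any vector $\bb f_t$ of $r$ one-sided components, there is a target $\xi=u_{s,i}$ with
\[
\frac{\MSE(\xi\mid\cH_t(\bb f))}{\MSE(\xi\mid\cH_t(\bb z))}\geq1+\frac{d}{50\,r}.
\]
\end{theorem}

The proof of Theorem \ref{theo:main} rests on two results for matrix functions on the circle, both with constants free of the size of the matrices. Lemma \ref{lem:lowrank} concerns an invertible analytic matrix function with singular values at least one and log determinant at most $d$. It shows that an analytic correction of rank $O(1+d)$ makes the function uniformly bounded by an absolute constant. Lemma \ref{lem:trace} is a one-sided version of the fact that the $(n+1)$-th eigenvalue of a nonnegative matrix is at most its trace divided by $n$. The first result brings the ratio of errors down to a constant, and the second brings it down to $1+\varepsilon$.

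\section{Near sufficiency in the dynamic factor model}
\label{sec:dfm}

Now let $\bb u_t$ be a vector of $q$ dynamic factors and write
\[
\bb z_t=\boldsymbol{\chi}_t+\bb e_t ,
\]
where the common part $\boldsymbol{\chi}_t$ is the projection of $\bb z_t$ on $\cH(\bb u)$. The idiosyncratic part $\bb e_t$ is then uncorrelated with the factors at all leads and lags. The loadings may have infinitely many lags and need not be rational. Let $\bSig_\chi$ and $\bSig_e$ be the spectral densities of the two parts. We will use either of the following conditions, in which $K>0$.

\begin{condition}
\label{cond:approx}
At almost every frequency, $\bSig_e$ is invertible and $\Tr(\bSig_e^{-1}\bSig_\chi)\leq Km$.
\end{condition}

\begin{condition}
\label{cond:exact}
Different idiosyncratic series are uncorrelated at all leads and lags. For each $j$, the spectral density of $\chi_{t,j}$ is at most $K$ times that of $e_{t,j}$.
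\end{condition}

Condition \ref{cond:approx} permits cross-correlated idiosyncratic parts. It holds with $K=a/b$ if each $\chi_{t,j}$ has spectral density at most $a$ and $\bSig_e\geq b\bb I$. Both conditions permit serially correlated idiosyncratic parts. Let $\cH_t(\bb f,z_j)$ be the space spanned by the components and the $j$-th series up to time $t$.

\begin{theorem}
\label{theo:dfm}
Assume Condition \ref{cond:stat} holds.
\begin{itemize}
\item[(a)] Under Condition \ref{cond:approx}, if $r\geq C_0q\log(1+Km/q)$, there are at most $r$ one-sided components such that, for all $t$ and all $\xi\in\cH(\bb u)$,
\[
\MSE(\xi\mid\cH_t(\bb f))\leq\left(1+\frac{C_0q\log(1+Km/q)}{r}\right)\MSE(\xi\mid\cH_t(\bb z)).
\]
\item[(b)] Under Condition \ref{cond:exact}, if $r\geq C_0q\log(1+K)$, there are at most $r$ one-sided components such that, for all $t$, all $j\leq m$ and all $h\geq1$,
\[
\MSE(z_{t+h,j}\mid\cH_t(\bb f,z_j))\leq\left(1+\frac{C_0q\log(1+K)}{r}\right)\MSE(z_{t+h,j}\mid\cH_t(\bb z)).
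\]
\end{itemize}
\end{theorem}

Part (b) shows that a forecasting equation with own lags and a few common indices can nearly match the best multivariate linear forecast, series by series. It holds for every finite $m$ and does not require the factors to be pervasive. Both parts have the right order.

\begin{theorem}
\label{theo:dfmlower}
\leavevmode
\begin{itemize}
\item[(a)] Let $d=q\log(1+Km/q)$ and $\max(q,d)\leq r\leq m/10$. There is a model with $m$ series and $q$ factors, satisfying Conditions \ref{cond:stat} and \ref{cond:approx}, in which any $r$ one-sided components leave some $\xi=u_{s,i}$ with
\[
\frac{\MSE(\xi\mid\cH_t(\bb f))}{\MSE(\xi\mid\cH_t(\bb z))}\geq1+\frac{d}{100\,r}.
\]
\item[(b)] Let $K\geq1$, $d=q\log(1+K)$ and $r\geq\max(q,d)$. There are models with $q$ factors and arbitrarily large $m$, satisfying Conditions \ref{cond:stat} and \ref{cond:exact}, in which any $r$ one-sided components leave some series $j$ with
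\[
\frac{\MSE(z_{t+h,j}\mid\cH_t(\bb f,z_j))}{\MSE(z_{t+h,j}\mid\cH_t(\bb z))}\geq1+\frac{d}{150\,r},\qquad h=2\lceil4r/q\rceil .
\]
\end{itemize}
\end{theorem}

In these models each series loads one factor at one lag, and leading indicators reveal the factors gradually. In part (b), $q$ cross-sectional averages and their lags reconstruct the common part with an average error that tends to zero as $m\to\infty$. Hence the number of components that suffices for reconstruction can be much smaller than the number needed for nearly optimal forecasts.

\section{Finitely many lags and estimated components}
\label{sec:lags}

The last observation suggests choosing the weights by a forecasting criterion. Fix $r$, a largest horizon $h_0$ and a number of lags $k$, and consider
\[
\bb f_t=\sum_{l=0}^k\bb A_l\bb z_{t-l},\qquad
\widehat z_{t+h|t,j}=\sum_{l=0}^k\left(\bb b_{l,j,h}'\bb f_{t-l}+c_{l,j,h}z_{t-l,j}\right),
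\]
where the $\bb A_l$ are $r\times m$ matrices. Let $\vartheta$ collect all the coefficients. Given $\bb z_1,\dots,\bb z_T$, let $\MSE_{j,h}(\vartheta)$ be the average of $(z_{t+h,j}-\widehat z_{t+h|t,j})^2$ over $2k<t\leq T-h_0$, and let $\MSE^0_{j,h}(\vartheta)$ be its population value. Let $s_{j,h}^2$ be the mean squared residual, over the same periods, of the regression of $z_{t+h,j}$ on $\bb z_t,\dots,\bb z_{t-2k}$. Take any $\widehat\vartheta$ that comes within $1/T$ of the infimum of
\begin{equation}
\max_{j\leq m,\ h\leq h_0}\MSE_{j,h}(\vartheta)/s_{j,h}^2 .
\label{eq:crit}
\end{equation}

\begin{proposition}
\label{prop:est}
Assume the hypotheses of Theorem \ref{theo:dfm}(b). Assume also that $\bb z_t$ is strictly stationary and ergodic, and that all the errors $\sigma_{j,h}^2=\MSE(z_{t+h,j}\mid\cH_t(\bb z))$ are positive. Then, for fixed $m$ and $h_0$, almost surely
\[
\limsup_{k\to\infty}\ \limsup_{T\to\infty}\ \max_{j\leq m,\ h\leq h_0}\frac{\MSE^0_{j,h}(\widehat\vartheta)}{\sigma_{j,h}^2}\leq1+\frac{C_0q\log(1+K)}{r}.
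\]
\end{proposition}

\section{Conclusions and possible extensions}
\label{sec:conclu}

We have found the worst-case order of the number of one-sided components needed to estimate all linear functionals of a stationary signal almost as well as the whole panel does. It is governed by the information that the panel carries about the signal at its best frequency. In factor models this gives a logarithmic dependence on the signal-to-noise ratio and no dependence on the number of lags in the loadings.

Several questions remain. The constant $C_0$ produced by the proof is large, so the theorems give an order of magnitude and not a numerical rule. We prove that good components exist, but we do not claim that the reconstruction criterion finds them, and we give no efficient algorithm for minimizing \eqref{eq:crit}. Proposition \ref{prop:est} does not cover $m$ growing with $T$. Finally, it would be interesting to know whether a ratio of errors $\exp(CD/r)$ can be attained when $r$ is much smaller than $D$.

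\section{Appendix}
\label{sec:appen}

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\re\bb A=(\bb A+\bb A^*)/2$. The unit circle $\mathbb T$ has length one, and relations between functions on it hold almost everywhere. For $a$ in the unit disc $\mathbb D$, let $\omega_a$ be the measure whose density is the Poisson kernel at $a$. We write $H^2$ and $H^\infty$ for the Hardy spaces of scalar, vector or matrix functions, and $P_+$ for the projection of $L^2$ on $H^2$. The Toeplitz operator with symbol $\bb A$ is $\cT_{\bb A}\bb x=P_+(\bb A\bb x)$.

Besides the Hardy--Littlewood maximal theorem and the minimax theorem (Fan, 1953), we use the following results.

\begin{itemize}
\item[(R1)] If $\bPsi$ is a bounded matrix function with $\bPsi\geq\bb I$, then $\bPsi=\bTh\bTh^*$ with $\bTh,\bTh^{-1}\in H^\infty$ (Wiener and Masani, 1957).
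\item[(R2)] If a finite or infinite sequence $g_i\in H^\infty$ satisfies $0<\alpha\leq\sum_i|g_i|^2\leq1$ on $\mathbb D$, there are $y_i\in H^\infty$ with $\sum_ig_iy_i=1$ and with $\sum_i|y_i|^2$ bounded in terms of $\alpha$ only. This is the corona theorem in the form of Rosenblum (1980).
\item[(R3)] The sample covariance of $n$ independent $N(\bb 0,\bSig)$ vectors satisfies $\E\|\widehat{\bSig}-\bSig\|\leq C\{(\|\bSig\|\Tr\bSig/n)^{1/2}+\Tr\bSig/n\}$ (Koltchinskii and Lounici, 2017).
\item[(R4)] Let $g^\#(\theta)$ be the supremum of the mean oscillation of $g$ over the arcs containing $\theta$. Then $\|g\|_{L^6}\leq C(\|g^\#\|_{L^6}+\|g\|_{L^1})$ (Fefferman and Stein, 1972).
\end{itemize}

The first lemma gives an analytic partition of unity. Such partitions were used by Bourgain (1984), and the exponential damping in the proof is an idea of Jones (1983). We need in addition the bound on pairwise overlaps in \eqref{eq:overlap}.

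\begin{lemma}
\label{lem:partition}
For each $a\in\mathbb D$ let $b_a\geq0$ be a function on $\mathbb T$ with $\int b_a\,d\omega_a\leq1$. There are a finite or infinite sequence of points $a_i$, functions $\varphi_i,\psi_i\in H^\infty$, and functions $0\leq w_i\leq1$ such that, on $\mathbb T$,
\begin{equation}
\sum_i\varphi_i\psi_i=1,\qquad|\varphi_i|+|\psi_i|\leq\frac{Cw_i^2}{1+b_{a_i}},\qquad\sum_iw_i\leq C,
\label{eq:partition}
\end{equation}
and
\begin{equation}
\sum_{j<i}\|w_iw_j\|_\infty\leq C\quad\text{for every }i.
\label{eq:overlap}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:partition}]
List the dyadic arcs in order of decreasing length, and write $J\prec I$ if $J$ comes before $I$. Let $a_I$ be the midpoint of $I$ multiplied by $1-|I|$, and put
\[
b_I=b_{a_I},\qquad\kappa_I(\theta)=\left(1+\frac{\dist(\theta,I)}{|I|}\right)^{-2},\qquad\langle v\rangle_I=\frac1{|I|}\int v\kappa_I .
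\]
The sets $B_I=\{s\zeta:\zeta\in I,\ |I|/2<1-s\leq|I|\}$ cover $\mathbb D$. At every point of $B_I$ the Poisson kernel lies between $c\kappa_I/|I|$ and $C\kappa_I/|I|$. In particular,
\begin{equation}
\langle\log(1+b_I)-2\log\kappa_I\rangle_I\leq C.
\label{eq:k1}
\end{equation}

We need two more elementary estimates. Say that a family $\cS$ of dyadic arcs has packing constant $\Lambda$ if $\sum_{L\in\cS,L\subset J}|L|\leq\Lambda|J|$ for every dyadic $J$. For $|L|\leq|I|$ we have $\int\kappa_L\kappa_I\leq C|L|(1+\dist(L,I)/|I|)^{-2}$. Grouping the arcs $L$ by their ancestor of length $|I|$ gives
\begin{equation}
\Big\langle\sum_{L\in\cS,\ |L|\leq|I|}\kappa_L\Big\rangle_I\leq C\quad\text{if $\cS$ has packing constant 3.}
\label{eq:k2}
\end{equation}
Next, for $v\geq0$ and $\tau>0$,
\begin{equation}
\Big|\bigcup\{I\subset J:\langle v\rangle_I>\tau\}\Big|\leq C|J|\,\langle v\rangle_J/\tau .
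\label{eq:k3}
\end{equation}
To see this we may assume $\tau>8\langle v\rangle_J$. The part of $v$ outside the tripled arc $3J$ contributes at most $4\langle v\rangle_J$ to $\langle v\rangle_I$. So the maximal function of $v1_{3J}$ exceeds $c\tau$ on each arc in the union. Since $\int_{3J}v\leq4|J|\langle v\rangle_J$, the maximal theorem gives \eqref{eq:k3}.

\emph{Selection of the points.} We go through the list and select a family $\cS$. For a selected arc $J\prec I$ let
\[
w_J^I=\kappa_J\exp\Big(-\sum_{L\in\cS,\ J\prec L\prec I}\kappa_L\Big),\qquad v_J^I=\log(1+b_J)-2\log w_J^I .
\]
Select $I$ if and only if $\langle v_J^I\rangle_I>\tau$ for every selected $J\prec I$. Thus $\mathbb T$ itself is selected.

We claim that $\cS$ has packing constant 2 if $\tau$ is a large enough absolute constant. Suppose this is true of the first $k$ selected arcs. Then the family $\cS'$ of the first $k+1$ has packing constant 3. For $J\in\cS'$ put
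\[
v=\log(1+b_J)-2\log\kappa_J+2\sum_{L\in\cS',\ |L|\leq|J|}\kappa_L .
\]
By \eqref{eq:k1} and \eqref{eq:k2}, $\langle v\rangle_J\leq C$. Every $I\in\cS'$ strictly contained in $J$ has $\langle v\rangle_I\geq\langle v_J^I\rangle_I>\tau$. By \eqref{eq:k3}, for large $\tau$ these arcs cover at most half of $J$. The uncovered parts of the different $J\in\cS'$ are disjoint, so $\cS'$ has packing constant 2. This proves the claim.

\emph{The functions.} For $J\in\cS$ let
\[
w_J=\kappa_J\exp\Big(-\sum_{L\in\cS,\ J\prec L}\kappa_L\Big),\qquad v_J=\log(1+b_J)-2\log w_J .
\]
The function $v_J$ is nonnegative and integrable. Let $\varphi_J$ be the outer function with modulus $\exp(-v_J)=w_J^2/(1+b_J)$. For $0\leq\kappa\leq1$ we have $\kappa e^{-t}\leq e\int_t^{t+\kappa}e^{-s}ds$. For any finite initial part of $\cS$, the intervals of integration that arise in this way from the different $J$ do not overlap. Hence
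\begin{equation}
\sum_{J\in\cS,\ J\prec I}w_J^I\leq e\quad\text{for all }I,\qquad\text{and so}\qquad\sum_{J\in\cS}w_J\leq e .
\label{eq:telescope}
\end{equation}

Every dyadic $I$ has some $J\in\cS$ with $\langle v_J\rangle_I\leq C$. If $I\in\cS$, take $J=I$ and use \eqref{eq:k1} and \eqref{eq:k2}. Otherwise some $J$ has $\langle v_J^I\rangle_I\leq\tau$, and $\langle v_J-v_J^I\rangle_I\leq C$ by \eqref{eq:k2}. For this $J$ and $a\in B_I$ we get $|\varphi_J(a)|=\exp(-\int v_J\,d\omega_a)\geq c$. Together with \eqref{eq:telescope} and subharmonicity, this gives $c\leq\sum_J|\varphi_J|^4\leq e$ on $\mathbb D$. By (R2), $\sum_J\varphi_J^2y_J=1$ with $|y_J|\leq C$. Setting $\psi_J=\varphi_Jy_J$ proves \eqref{eq:partition}.

\emph{The overlaps.} Let $J\prec I$ be selected arcs. Then $w_Iw_J\leq\kappa_Iw_J^I$. We have $|\kappa_L'|\leq2\kappa_L/|L|$, and the sum of $\kappa_L$ over the dyadic arcs of a given length is at most $C$. Since $w_J^I$ involves only arcs of length at least $|I|$, it follows that $|(\log w_J^I)'|\leq C/|I|$. So $w_J^I$ varies by a bounded factor on each dyadic arc $I'$ of length $|I|$. By \eqref{eq:telescope},
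\[
\sum_{J\in\cS,\ J\prec I}\|w_Iw_J\|_\infty\leq\sum_{I'}\sup_{I'}\kappa_I\sum_{J\in\cS,\ J\prec I}\sup_{I'}w_J^I\leq C\sum_{I'}\sup_{I'}\kappa_I\leq C.\qedhere
\]
\end{proof}

The next lemma is the central step. It is in the spirit of the decompositions of Schatten-valued analytic functions in Pisier (1992), but it controls the rank, which is not a convex constraint.

\begin{lemma}
\label{lem:lowrank}
Let $d\geq1$ and let $\bTh,\bTh^{-1}\in H^\infty$ be $p\times p$, with $\bTh\bTh^*\geq\bb I$ and $\log\det(\bTh\bTh^*)\leq d$ on $\mathbb T$. Then
\[
\bTh=\bb Z+\bb X\bb Y,
\]
where $\bb Z,\bb X,\bb Y\in H^\infty$, $\|\bb Z\|\leq C$ on $\mathbb T$, and $\bb X$ has at most $Cd$ columns.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lowrank}]
\emph{Local solutions.} The function $\bb V=\bTh^{-1}$ has norm at most one. For $a\in\mathbb D$ choose a unitary $\bb U_a$ such that $\bb V(a)\bb U_a$ is positive definite, and let $\bb Q_a=\bb I-\bb V\bb U_a$. Then $\|\bb Q_a\|\leq2$ and $\|\bb Q_a\|_F^2\leq2\re\Tr\bb Q_a$. Apply $1-x\leq-\log x$ to the eigenvalues of $\bb V(a)\bb U_a$, and the maximum principle to $\det\bTh$. This gives
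\begin{equation}
\int\|\bb Q_a\|_F^2\,d\omega_a\leq2\Tr\bb Q_a(a)\leq2\log|\det\bTh(a)|\leq d .
\label{eq:local}
\end{equation}
With $\bb Z_a=\bb U_a(\bb I+\bb Q_a)$ we have $\|\bb Z_a\|\leq3$ and
\begin{equation}
\bb V\bb Z_a+\bb Q_a^2=\bb I .
\label{eq:bezout}
\end{equation}

Let $\bb G$ be a constant $p\times n$ matrix with independent $N(0,1/n)$ entries, and put
\[
\bb M_a=\begin{pmatrix}\bb Q_a\\ \bb Q_a^*\end{pmatrix},\qquad\Delta_a=\|\bb M_a(\bb G\bb G'-\bb I)\bb M_a^*\| .
\]
At each point of $\mathbb T$ apply (R3) to the stacked real and imaginary parts of $\bb M_a\bb G$. By \eqref{eq:local} and Jensen's inequality, $\E\int\Delta_a\,d\omega_a\leq C\{(d/n)^{1/2}+d/n\}$. Given $\alpha\in(0,1)$, take $n=\lceil Cd/\alpha^2\rceil$ and fix a realization $\bb G_a$ with $\int\Delta_a\,d\omega_a\leq\alpha$. Let $b_a=\Delta_a/\alpha$, $\bb X_a=\bb Q_a\bb G_a$ and $\bb Y_a=\bb G_a'\bb Q_a$. The blocks of the matrix defining $\Delta_a$ give
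\begin{equation}
\|\bb Q_a^2-\bb X_a\bb Y_a\|\leq\alpha b_a,\qquad\max(\|\bb X_a\|,\|\bb Y_a\|)\leq(4+\Delta_a)^{1/2}\leq2(1+b_a).
\label{eq:sketch}
\end{equation}

\emph{Gluing.} Apply Lemma \ref{lem:partition} to the functions $b_a$, and write $\bb Q_i$ for $\bb Q_{a_i}$, and so on. We distribute the indices among $N$ classes. In turn, put $i$ in the class for which the sum of $\|w_iw_j\|_\infty$ over its earlier members $j$ is smallest. By \eqref{eq:overlap} that sum is at most $C/N$. Write $i\sim j$ for distinct indices in the same class. Then
\begin{equation}
\sum_{i\sim j}w_i^2w_j^2\leq2\sum_iw_i\sum_{j<i,\ j\sim i}\|w_iw_j\|_\infty\leq C/N .
\label{eq:cross}
\end{equation}
Define
\[
\widetilde{\bb Z}=\sum_i\varphi_i\psi_i\bb Z_i,\qquad\bb X^{(k)}=\sum_{i\text{ in class }k}\varphi_i\bb X_i,\qquad\bb Y^{(k)}=\sum_{i\text{ in class }k}\psi_i\bb Y_i .
\]
By \eqref{eq:partition} and \eqref{eq:sketch}, these series converge absolutely and their partial sums are bounded by $C$. Their sums therefore belong to $H^\infty$. By \eqref{eq:bezout},
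\[
\bb E:=\bb I-\bb V\widetilde{\bb Z}-\sum_{k=1}^N\bb X^{(k)}\bb Y^{(k)}
=\sum_i\varphi_i\psi_i(\bb Q_i^2-\bb X_i\bb Y_i)-\sum_{i\sim j}\varphi_i\psi_j\bb X_i\bb Y_j .
\]
Now \eqref{eq:partition}, \eqref{eq:sketch} and \eqref{eq:cross} give $\|\bb E\|\leq C\alpha+C/N$. Choose absolute constants $\alpha$ and $N$ so that this is at most $1/2$. Then $(\bb I-\bb E)^{-1}\in H^\infty$ has norm at most 2, and
\[
\bTh=\widetilde{\bb Z}(\bb I-\bb E)^{-1}+\sum_{k=1}^N\bTh\bb X^{(k)}\,\bb Y^{(k)}(\bb I-\bb E)^{-1}.
\]
This is the required decomposition. The matrix $\bb X=(\bTh\bb X^{(1)},\dots,\bTh\bb X^{(N)})$ has $Nn\leq Cd$ columns.
\end{proof}

Let $\tau_n(\bb A)$ be the Frobenius distance from $\bb A$ to the matrices of rank at most $n$. Then $\tau_{n+n'}(\bb A+\bb B)\leq\tau_n(\bb A)+\tau_{n'}(\bb B)$ and $\tau_n(\bb A)^2\leq\|\bb A\|_*^2/n$. The next lemma says that the last inequality survives the projection $P_+$. Its proof starts from the resolvent argument for Kolmogorov's weak type inequality, whose noncommutative form is due to Randrianantoanina (1998).

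\begin{lemma}
\label{lem:weak}
For every matrix function $\bb F\in L^2$ and every $n\geq1$,
\[
\int\tau_{12n}(P_+\bb F)^2\leq\frac Cn\int\|\bb F\|_*^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:weak}]
After padding with zeros, $\bb F$ is square. It is then a combination, with coefficients $\pm1,\pm\mathrm i$, of four nonnegative matrix functions with traces at most $\|\bb F\|_*$. So it is enough to prove the bound for $\bb F\geq0$, with $3n$ in place of $12n$.

Let $\phi=\Tr\bb F$ and $\bb H=2P_+\bb F-\int\bb F$, so that $\re\bb H(a)=\int\bb F\,d\omega_a\geq0$. For $s>0$ let $\bb V=s(\bb H+s\bb I)^{-1}$ and $\bb Q=\bb I-\bb V$. These are analytic in $\mathbb D$ and satisfy
\[
\re\bb Q-\bb Q\bb Q^*=\re\bb V-\bb V\bb V^*=s^{-1}\bb V(\re\bb H)\bb V^*\geq0 .
\]
Hence both have norm at most one, and
\[
\int\|\bb Q\|_F^2\,d\omega_a\leq\re\Tr\bb Q(a)\leq\|\bb Q(a)\|_F^2+\frac1s\int\phi\,d\omega_a .
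\]
Let $g=\|\bb Q\|_F$ on $\mathbb T$. Since $\bb H(0)\geq0$, the first inequality at $a=0$ gives $\int g^2\leq s^{-1}\int\phi$. The two inequalities together give $\int\|\bb Q-\bb Q(a)\|_F^2\,d\omega_a\leq s^{-1}\int\phi\,d\omega_a$. Therefore $(g^\#)^2$ is at most $C/s$ times the maximal function of $\phi$. By (R4) and the maximal theorem, $\int g^6\leq Cs^{-3}\int\phi^3$.

Consider a point of $\mathbb T$ where $g^2\leq n/4$. Let $\bb Q_0$ be obtained from $\bb Q$ by setting to zero the singular values larger than $1/2$. There are at most $n$ of them. By the resolvent identity, $\bb H=s\{(\bb I-\bb Q)^{-1}-\bb I\}$ differs by a matrix of rank at most $n$ from $s(\bb I-\bb Q_0)^{-1}\bb Q_0$. The latter has Frobenius norm at most $s\sqrt n$. Taking $s=\lambda/n$ and using Markov's inequality, we get
\[
|\{\sqrt n\,\tau_n(\bb H)>\lambda\}|\leq C\min\left(\lambda^{-1}\int\phi,\ \lambda^{-3}\int\phi^3\right).
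\]
Since $\bb H$ is linear in $\bb F$, we may apply this to $\bb F1_{\{\phi>\lambda\}}$ and $\bb F1_{\{\phi\leq\lambda\}}$ to obtain
\[
|\{\sqrt n\,\tau_{2n}(\bb H)>2\lambda\}|\leq\frac C\lambda\int_{\phi>\lambda}\phi+\frac C{\lambda^3}\int_{\phi\leq\lambda}\phi^3 .
\]
Multiplying by $\lambda$ and integrating over $\lambda>0$ gives $n\int\tau_{2n}(\bb H)^2\leq C\int\phi^2$. Finally, $2P_+\bb F=\bb H+\int\bb F$ and $n\,\tau_n(\int\bb F)^2\leq\int\phi^2$.
\end{proof}

\begin{lemma}
\label{lem:trace}
Let $\bPhi\geq0$ be a $p\times p$ matrix function with $\Tr\bPhi\leq d$, and let $n\geq1$. There is $\bb X\in H^\infty$ with at most $n$ columns such that
\[
\int\bb w^*\bPhi\bb w\leq\frac{Cd}{n}\|\bb w\|_{L^2}^2\quad\text{for all }\bb w\in H^2\text{ orthogonal to }\bb XH^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:trace}]
By scaling, take $d=1$. For $\bbeta$ in the unit ball of $L^2$ let $\bb x_{\bbeta}=P_+(\bPhi^{1/2}\bbeta)$. Since $\langle\bPhi^{1/2}\bb w,\bbeta\rangle=\langle\bb w,\bb x_{\bbeta}\rangle$, it suffices to find $\bb X$ with
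\begin{equation}
\dist(\bb x_{\bbeta},\bb XH^2)^2\leq C/n\quad\text{for all }\bbeta .
\label{eq:goal}
\end{equation}

We first turn Lemma \ref{lem:weak} into a weighted inequality, by the minimax method of Rubio de Francia (1984). Fix $k\geq1$. The matrix functions $\bb M$ with $0\leq\bb M\leq\bb I$ and $\Tr\bb M\leq12k$ form a convex weak$^*$ compact set. On it, the functionals $\ell_{\bbeta}(\bb M)=\int\bb x_{\bbeta}^*(\bb I-\bb M)\bb x_{\bbeta}$ are affine and continuous. Given a finite convex combination $\sum_it_i\ell_{\bbeta_i}$, let $\bb B$ have columns $t_i^{1/2}\bbeta_i$ and let $\bb F=\bPhi^{1/2}\bb B$. Then $\int\|\bb F\|_*^2\leq\int\|\bb B\|_F^2\leq1$. If $\bb M$ projects on the $12k$ leading left singular vectors of $P_+\bb F$, the combination equals $\int\tau_{12k}(P_+\bb F)^2\leq C/k$. By the minimax theorem, a single $\bb M$ has $\ell_{\bbeta}(\bb M)\leq C/k$ for all $\bbeta$. Its spectral projection $\bPi$ for the eigenvalues above $1/2$ has rank at most $24k$, and $\bb I-\bPi\leq2(\bb I-\bb M)$.

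Taking $k$ proportional to $4^j$, we obtain projection valued functions $\bPi_j$ with
\[
\rank\bPi_j\leq C4^j,\qquad\|(\bb I-\bPi_j)\bb x_{\bbeta}\|_{L^2}^2\leq4^{-j}\quad\text{for all }\bbeta .
\]
Since $\bPhi\leq\bb I$, we may take $\bPi_0=0$. We may also assume $\bPi_0\leq\bPi_1\leq\cdots$, by replacing each range with its sum with the previous ones. For $\nu\geq1$ let $\bPsi=\prod_{j=1}^\nu(\bb I+15\bPi_j)$. Then $\log\det\bPsi\leq C4^\nu$ and $\bPsi^{-1}\leq\sum_{j=0}^\nu16^{j-\nu}(\bb I-\bPi_j)$. Factor $\bPsi=\bTh\bTh^*$ by (R1). The function $\bb y=\bTh^{-1}\bb x_{\bbeta}$ belongs to $H^2$, and
\[
\|\bb y\|_{L^2}^2=\int\bb x_{\bbeta}^*\bPsi^{-1}\bb x_{\bbeta}\leq\sum_{j=0}^\nu16^{j-\nu}4^{-j}\leq2\cdot4^{-\nu}.
\]
By Lemma \ref{lem:lowrank}, $\bb x_{\bbeta}=\bb Z\bb y+\bb X(\bb Y\bb y)$, where $\bb X$ does not depend on $\bbeta$ and has at most $C_14^\nu$ columns, with $C_1$ absolute. Hence $\dist(\bb x_{\bbeta},\bb XH^2)^2\leq C4^{-\nu}$. The largest $\nu$ with $C_14^\nu\leq n$ gives \eqref{eq:goal}. If there is no such $\nu\geq1$, then $n$ is bounded and \eqref{eq:goal} holds with $\bb X=0$.
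\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
By stationarity we may take $t=0$. We work with complex linear spans. By the Wold decomposition there is a real orthonormal white noise $\boldsymbol{\epsilon}_t$, of dimension $p\leq m$, with $\cH_t(\boldsymbol{\epsilon})=\cH_t(\bb z)$. Send $\sum_k\bb c_k'\boldsymbol{\epsilon}_{-k}$ to the function $\sum_k\bb c_k\zeta^k$ on $\mathbb T$. This identifies $\cH(\bb z)$ with $L^2$, $\cH_0(\bb z)$ with $H^2$, and the lag operator with multiplication by $\zeta$. Real random variables correspond to functions with real coefficients.

The compression to $\cH(\bb z)$ of the projection on $\cH(\bb u)$ commutes with the lag operator. It is therefore multiplication by a matrix function $0\leq\bb R\leq\bb I$, whose nonzero eigenvalues are the nonzero squared canonical coherences. Let $d=D_\delta$ and $\bPsi=\{\bb I-\bb R/(1+\delta)\}^{-1}$. Then $\bPsi\geq\bb I$ and $\log\det\bPsi\leq d$. Factor $\bPsi=\bTh\bTh^*$ by (R1).

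We claim that there is $\bb X\in H^\infty$ with at most $r/2$ columns such that
\begin{equation}
\|\cT_{\bTh}^*\bb w\|_{L^2}^2\leq(1+Cd/r)\|\bb w\|_{L^2}^2\quad\text{for all }\bb w\in H^2\text{ orthogonal to }\bb XH^2 .
\label{eq:claim}
\end{equation}
Take $C_0\geq4$. If $r<4$, then $d<1$ and no columns are needed, because $\|\bTh\|^2\leq e^d\leq1+8d/r$. So let $r\geq4$.

If $d\geq1$, write $\bTh=\bb Z+\bb X_1\bb Y$ by Lemma \ref{lem:lowrank}. The number $N$ of columns of $\bb X_1$ is at most $Cd$, and hence at most $r/4$ when $C_0$ is large. If $d<1$, take $\bb Z=\bTh$ and $N=0$. In both cases $\|\bb Z\|\leq C$, and the singular values, in decreasing order, satisfy $s_{j+N}(\bb Z)\leq s_j(\bTh)$. At most $d$ of the numbers $s_j(\bTh)^2$ exceed $e$, and the others satisfy $s_j(\bTh)^2-1\leq2\log s_j(\bTh)^2$. Thus the positive part $\bPhi$ of $\bb Z\bb Z^*-\bb I$ has
\[
\Tr\bPhi\leq C(N+d)+2d\leq Cd .
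\]
Let $\bb X_2$ be given by Lemma \ref{lem:trace} for $\bPhi$ and $n=\lfloor r/4\rfloor$, and let $\bb X=(\bb X_1,\bb X_2)$. If $\bb w$ is orthogonal to $\bb XH^2$, then $\cT_{\bTh}^*\bb w=\cT_{\bb Z}^*\bb w$, and
\[
\|\cT_{\bb Z}^*\bb w\|_{L^2}^2\leq\int\bb w^*(\bb I+\bPhi)\bb w\leq(1+Cd/r)\|\bb w\|_{L^2}^2 .
\]
This proves \eqref{eq:claim}.

Write $\bb X=\bb X_R+\mathrm i\bb X_I$, where $\bb X_R$ and $\bb X_I$ have real Fourier coefficients. Their columns are at most $r$ real elements of $\cH_0(\bb z)$. Call them $\bb f_0$, and let $\bb f_t$ be their shifts. Then $\cH_0(\bb f)\supset\bb XH^2$. Let $P$ be the projection of $H^2$ on the orthogonal complement of $\cH_0(\bb f)$.

Let $A:\cH(\bb u)\to H^2$ be $(1+\delta)^{-1/2}$ times the orthogonal projection. Then
\[
I-AA^*=\cT_{\bPsi^{-1}}=\cT_{\bTh^{-1}}^*\cT_{\bTh^{-1}} .
\]
In particular $\|A\|<1$, and
\[
A(I-A^*A)^{-1}A^*=(I-AA^*)^{-1}-I=\cT_{\bTh}\cT_{\bTh}^*-I .
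\]
By \eqref{eq:claim}, $\|PA(I-A^*A)^{-1/2}\|^2\leq Cd/r$. Hence, for all $\xi\in\cH(\bb u)$,
\[
\|PA\xi\|^2\leq\frac{Cd}{r}\left(\E\xi^2-\|A\xi\|^2\right).
\]
Multiply by $1+\delta$. The left side becomes the left side of \eqref{eq:main}, and the term in parentheses becomes $\MSE(\xi\mid\cH_0(\bb z))+\delta\,\E\xi^2$. This proves \eqref{eq:main}.

Finally, $\bb f_t$ is purely nondeterministic because $\bb z_t$ is. Its normalized innovations are at most $r$ one-sided components that span the same spaces $\cH_t(\bb f)$, so they can replace it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:dfm}]
(a) We have $\bSig_\chi=\bSig_{zu}\bSig_{uu}^\dagger\bSig_{uz}$, which has rank at most $q$. By the inequality of arithmetic and geometric means,
\[
\prod_{j=1}^q(1-\rho_j^2)^{-1}=\det(\bb I+\bSig_e^{-1}\bSig_\chi)\leq(1+Km/q)^q .
\]
Apply Theorem \ref{theo:main} with $\delta=0$.

(b) Take the components of Theorem \ref{theo:main} with $\delta=1/K$. By \eqref{eq:Ddelta}, $D_\delta\leq q\log(1+K)$. Fix $j$, $h$ and $t$, and let $\eta$ be the error of the projection of $e_{t+h,j}$ on $\cH_t(e_j)$. Choose polynomials $\pi_n$ in the lag operator $L$ with $e_{t+h,j}-\pi_n(L)e_{t,j}\to\eta$ in mean square. By the spectral bound in Condition \ref{cond:exact}, $\chi_{t+h,j}-\pi_n(L)\chi_{t,j}$ is a Cauchy sequence. Its limit $\xi\in\cH(\bb u)$ has $\E\xi^2\leq K\,\E\eta^2$. It follows that $\pi_n(L)z_{t,j}$ converges to some $y\in\cH_t(z_j)$, and
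\[
z_{t+h,j}=y+\xi+\eta .
\]
The variable $\eta$ is orthogonal to $\cH(\bb u)$ and to $\cH_t(\bb e)$, and hence to $\xi$ and to $\cH_t(\bb z)$. Therefore
\begin{align*}
\MSE(z_{t+h,j}\mid\cH_t(\bb z))&=\MSE(\xi\mid\cH_t(\bb z))+\E\eta^2,\\
\MSE(z_{t+h,j}\mid\cH_t(\bb f,z_j))&\leq\MSE(\xi\mid\cH_t(\bb f))+\E\eta^2 .
\end{align*}
Since $\delta\,\E\xi^2\leq\E\eta^2$, the result follows from \eqref{eq:main}.
\end{proof}

The lower bounds come from one family of models. Let $S>0$ and $r\geq\max\{q,q\log(1+S)\}$. Put $n=\lceil4r/q\rceil\leq5r/q$ and $\gamma=(1+S)^{-1/n}$. Let all the $u_{t,i}$ and $e_{t,j}$ be independent standard normal variables, and let
\[
z_{t,j}=b_j\,u_{t-\ell_j,i_j}+e_{t,j}.
\]
For each $i\leq q$ and $l\leq n$ there is a group of \emph{leading} series that load factor $i$ at lag $l-1$, with squared loadings adding up to $\gamma^{-l}-\gamma^{-(l-1)}$. Any other series has $b_j=0$ or $\ell_j\geq2n$. The panel is a finite moving average, so Condition \ref{cond:stat} holds.

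Let $M_{s,l,i}$ be the projection of $u_{s,i}$ on its observations by the leading series with lags smaller than $l$, and let $M_{s,0,i}=0$. Its mean squared error is $\gamma^l$. For $l\leq n$, the projection of $u_{t-l+1,i}$ on $\cH_t(\bb z)$ is $M_{t-l+1,l,i}$.

\begin{lemma}
\label{lem:stair}
In this model, let $\bb f_t$ be any $r$ one-sided components. Let $\mathcal K_t$ be the space spanned by the components and all the non-leading series up to time $t$. Then there are $l\leq n$ and $i\leq q$ with
\[
\MSE(M_{t-l+1,l,i}\mid\mathcal K_t)\geq\frac{q\log(1+S)}{50\,r}\,\gamma^l .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:stair}]
Let $\mathcal N_t$ be the closed span of the $u_{s,i}$ with $s\leq t-2n$, of all their observations by leading series, and of the noises of the non-leading series at all times. It contains $\cH_{t-2n}(\bb z)$, and the non-leading series up to time $t$. Let $\cG_t=\mathcal N_t+\cH_t(\bb f)\supset\mathcal K_t$. The spaces $\cG_t$ are increasing and are shifts of one another. Also, $\cG_t\ominus\mathcal N_t$ has dimension at most $2nr$.

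The normalized revisions made at time $t$ are
\[
\eta_{t,l,i}=\frac{M_{t-l+1,l,i}-M_{t-l+1,l-1,i}}{(\gamma^{l-1}-\gamma^l)^{1/2}},\qquad l\leq n,\ i\leq q .
\]
They are orthonormal over all $t,l,i$. Let $\pi_k$ be the sum over $l$ and $i$ of the squared norms of the projections of $\eta_{t-k,l,i}$ on $\cG_t$. For $0\leq k<n$ these variables are orthogonal to $\mathcal N_t$, so $\sum_{k=0}^{n-1}\pi_k\leq2nr$. By stationarity and $\cG_{t-k}\subset\cG_t$, we have $\pi_k\geq\pi_0$. Hence $\pi_0\leq2r\leq qn/2$, and some pair $(l,i)$ has $\dist(\eta_{t,l,i},\cG_t)^2\geq1/2$.

Let $\varepsilon$ be the maximum of $\gamma^{-l}\dist(M_{t-l+1,l,i},\cG_t)^2$ over all pairs. It does not depend on $t$. So $M_{t-l+1,l-1,i}$ is within $(\varepsilon\gamma^{l-1})^{1/2}$ of $\cG_{t-1}\subset\cG_t$. For the pair found above, the triangle inequality gives
\[
\tfrac12(\gamma^{l-1}-\gamma^l)\leq\varepsilon\left(\gamma^{l/2}+\gamma^{(l-1)/2}\right)^2 .
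\]
Therefore
\[
\varepsilon\geq\frac12\,\frac{1-\sqrt\gamma}{1+\sqrt\gamma}=\frac12\tanh\frac{\log(1+S)}{4n}\geq\frac12\tanh\frac{q\log(1+S)}{20\,r}.
\]
The result follows because $\tanh x\geq4x/5$ on $[0,1/20]$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{theo:lower} and \ref{theo:dfmlower}]
For any closed subspace $\mathcal K\subset\cH_t(\bb z)$,
\begin{equation}
\MSE(u_{t-l+1,i}\mid\mathcal K)=\gamma^l+\MSE(M_{t-l+1,l,i}\mid\mathcal K).
\label{eq:pyth}
\end{equation}

For Theorem \ref{theo:lower}, take $S=e^{d/q}-1$, one series in each leading group, and no other series. The squared loadings of each factor add up to $S$, so $D_0=q\log(1+S)=d$. Apply \eqref{eq:pyth} and Lemma \ref{lem:stair}.

For Theorem \ref{theo:dfmlower}(a), take $S=Km/(2q)$, and form each group with the fewest series whose squared loadings are at most $K$. This uses at most $q(S/K+n)\leq m/2+5r\leq m$ series. Complete the panel with series that have zero loadings. Condition \ref{cond:approx} holds, and $d/2\leq q\log(1+S)\leq d$. Apply \eqref{eq:pyth} and Lemma \ref{lem:stair} again.

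For Theorem \ref{theo:dfmlower}(b), take $S=K$ and one series in each leading group. For each pair $(l,i)$ add any number $N\geq1$ of series of the form $z_{t,j}=\sqrt K\,u_{t-2n-l+1,i}+e_{t,j}$. Condition \ref{cond:exact} holds. At horizon $h=2n$, the optimal forecast of such a series is $\sqrt K\,M_{t-l+1,l,i}$. Its error is $K\gamma^l+1\leq3K\gamma^l$, because $\gamma^l\geq1/(1+K)$ and $K\geq1$. Since $\cH_t(\bb f,z_j)\subset\mathcal K_t$, Lemma \ref{lem:stair} gives a pair for which the excess error is at least $K\gamma^ld/(50r)$. The bound follows.

To verify the remark after the theorem, average for each $i$ the $N$ added series with $l=1$. The lags of these $q$ averages reconstruct the common part of every added series with error $1/N$. If the leading series are reconstructed by zero, the average error over the panel is at most $(K+1)/(N+1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:est}]
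Fix $k$. All the errors and residuals in \eqref{eq:crit} are linear forms in the vector $(\bb z_{t+h_0}',\dots,\bb z_{t-2k}')'$. This vector lies almost surely in the range of its covariance matrix $\boldsymbol{\Gamma}$. By the ergodic theorem, its sample second moment matrix is almost surely between $(1-o(1))\boldsymbol{\Gamma}$ and $(1+o(1))\boldsymbol{\Gamma}$. Hence the ratio of \eqref{eq:crit} to its population version tends to one, uniformly in $\vartheta$. It follows that the population criterion at $\widehat\vartheta$ converges to its infimum.

As $k\to\infty$, the population denominators converge to $\sigma_{j,h}^2$. Consider the $mh_0$ forecasts given by Theorem \ref{theo:dfm}(b). Each is approximated in mean square by a finite combination of lags of $\bb f_t$ and $z_{t,j}$. Once these combinations are fixed, $\bb f_t$ can be approximated by finite combinations of lags of $\bb z_t$. So the upper limit in $k$ of the population infimum is at most $1+C_0q\log(1+K)/r$.
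\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bourgain, J. (1984). New Banach space properties of the disc algebra and $H^\infty$. \emph{Acta Mathematica}, 152:1--48.
\item Brillinger, D. R. (1981). \emph{Time Series: Data Analysis and Theory}. Holden-Day.
\item Fan, J., Xue, L., and Yao, J. (2017). Sufficient forecasting using factor models. \emph{Journal of Econometrics}, 201:292--306.
\item Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39:42--47.
\item Fefferman, C. and Stein, E. M. (1972). $H^p$ spaces of several variables. \emph{Acta Mathematica}, 129:137--193.
\item Forni, M., Hallin, M., Lippi, M., and Reichlin, L. (2000). The generalized dynamic-factor model: Identification and estimation. \emph{Review of Economics and Statistics}, 82:540--554.
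\item Forni, M., Hallin, M., Lippi, M., and Reichlin, L. (2005). The generalized dynamic factor model: One-sided estimation and forecasting. \emph{Journal of the American Statistical Association}, 100:830--840.
\item Forni, M., Hallin, M., Lippi, M., and Zaffaroni, P. (2015). Dynamic factor models with infinite-dimensional factor spaces: One-sided representations. \emph{Journal of Econometrics}, 185:359--371.
\item Gel'fand, I. M. and Yaglom, A. M. (1959). Calculation of the amount of information about a random function contained in another such function. \emph{American Mathematical Society Translations, Series 2}, 12:199--246.
\item Gersing, P. (2024). On the existence of one-sided representations for the generalised dynamic factor model. arXiv:2410.18159.
\item Gersing, P., Barigozzi, M., Rust, C., and Deistler, M. (2023). The canonical decomposition of factor models: Weak factors are everywhere. arXiv:2307.10067.
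\item Geweke, J. (1982). Measurement of linear dependence and feedback between multiple time series. \emph{Journal of the American Statistical Association}, 77:304--313.
\item Jones, P. W. (1983). $L^\infty$ estimates for the $\bar\partial$ problem in a half-plane. \emph{Acta Mathematica}, 150:137--152.
\item Jungbacker, B. and Koopman, S. J. (2015). Likelihood-based dynamic factor analysis for measurement and forecasting. \emph{Econometrics Journal}, 18:C1--C21.
\item Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli}, 23:110--133.
\item Pe\~na, D., Smucler, E., and Yohai, V. J. (2017). Forecasting multiple time series with one-sided dynamic principal components. arXiv:1708.04705.
\item Pisier, G. (1992). Interpolation between $H^p$ spaces and non-commutative generalizations I. \emph{Pacific Journal of Mathematics}, 155:341--368.
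\item Randrianantoanina, N. (1998). Hilbert transform associated with finite maximal subdiagonal algebras. \emph{Journal of the Australian Mathematical Society, Series A}, 65:388--404.
\item Rosenblum, M. (1980). A corona theorem for countably many functions. \emph{Integral Equations and Operator Theory}, 3:125--137.
\item Rubio de Francia, J. L. (1984). Factorization theory and $A_p$ weights. \emph{American Journal of Mathematics}, 106:533--547.
\item Smucler, E. (2017). Consistency of generalized dynamic principal components in dynamic factor models. arXiv:1710.11286.
\item Stock, J. H. and Watson, M. W. (2002). Forecasting using principal components from a large number of predictors. \emph{Journal of the American Statistical Association}, 97:1167--1179.
\item Wiener, N. and Masani, P. (1957). The prediction theory of multivariate stochastic processes, I. \emph{Acta Mathematica}, 98:111--150.
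\end{list}

\end{document}
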